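# Identification and Estimation of MIDAS Regressions with Arbitrary Errors-in-the-Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Mixed Data Sampling (MIDAS) regression is considered in which both series carry measurement errors of unknown distribution and unknown serial dependence. It is shown that the lag distribution is identified whenever the latent high frequency regressor is a non-Gaussian process. No instruments, replicates, known variances or finite moments are needed. For a Gaussian regressor, the exact identified set is obtained. These results extend Reiersøl's theorem to dynamic and mixed frequency models. A sufficient condition is also given for several regressors. Under moment and mixing conditions, a single estimator is shown to be $\sqrt T$-consistent and asymptotically normal for every non-Gaussian regressor.

**Keywords-** Mixed frequency data, MIDAS regression, Measurement error, Identification, Reiersøl's theorem, Characteristic function.

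## 1. INTRODUCTION

Quarterly aggregates and the monthly indicators used to explain them are both estimates. Their errors come from overlapping surveys, interpolation and seasonal adjustment, so they can be persistent and far from normal. Their variances are seldom known.

The MIDAS regression of Ghysels et al. (2004, 2007) relates such series through a parsimonious lag polynomial, and Ghysels and Qian (2019) estimated it by profiling. Kaur et al. (2026) showed that Measurement Error (ME) makes the profile estimator inconsistent in the Autoregressive Distributed Lag (ADL) version of the model. They corrected it for errors that are normal, serially independent and of known variance. It is natural to ask whether any of this information about the errors is necessary.

For a static regression, the answer is classical. Reiersøl (1950) proved that, with independent errors, the slope is unidentified exactly when the regressor is normal and one of the errors has a normal component. Several regressors were treated by Willassen (1979) and Ben-Moshe (2021). The latter also gave an estimator based on second derivatives of the log characteristic function. Qiu et al. (2026) allow dependent observations but take the error variance ratios as known.

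For time series, Anderson and Deistler (1984) and Anderson (1985) described the transfer functions compatible with given second moments. Akaike (1966), Deistler (1986) and Deistler and Anderson (1989) recovered the transfer function of a non-Gaussian system from higher order cumulant spectra. Estimators of this kind were developed by Delopoulos and Giannakis (1994) and Tugnait and Ye (1995). These methods need cumulant spectra that exist and do not vanish, and they use series observed at one frequency. With mixed frequencies, Tank et al. (2019) used non-Gaussian shocks to identify vector autoregressions without ME.

As far as we know, no counterpart of Reiersøl's theorem is available for MIDAS regressions. It cannot be obtained by stacking the high frequency observations into blocks and applying the static theory. The errors within a block are then arbitrarily dependent, and Section 5 shows that the stacked model can be unidentified although no combination of its regressors is normal. The new ingredient here is a symmetry among third derivatives of the log characteristic function, which follows from stationarity under a shift of *one high frequency period*. It yields identification for every non-Gaussian regressor, and it also supplies the estimating equations.

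Section 2 sets out the model. Section 3 determines when it is identified. The estimator is studied in Section 4, examples are given in Section 5, and Section 6 concludes. Auxiliary results are proved in the Appendix.

## 2. ADL-MIDAS MODEL WITH ARBITRARY ERRORS

Let time be counted in high frequency periods, with lag operator $L$, and let the low frequency variable be recorded at $s\in m\mathbb Z$, where $m\ge1$. The model of Kaur et al. (2026) is

$$
\mathcal Z_s=a+\sum_{j=1}^p\rho_j\mathcal Z_{s-mj}+b\sum_{k=0}^{j^{max}-1}c(k;\theta)\,\xi_{s-m-k}+\epsilon_s,\qquad y_s=\mathcal Z_s+u_s,\qquad x_s=\xi_s+v_s. \tag{2.1}
$$

Put $A=1-\sum_j\rho_jL^{mj}$, $B=bL^m\sum_kc(k;\theta)L^k$ and $w=a+\epsilon+Au$. Then (2.1) is the case $d=1$ of

$$
A(L)y_s=\sum_{j=1}^dB_j(L)\xi_{j,s}+w_s\quad(s\in m\mathbb Z),\qquad x_{j,s}=\xi_{j,s}+v_{j,s}\quad(s\in\mathbb Z). \tag{2.2}
$$

Here $A$ is any polynomial in $L^m$ with $A(0)=1$, and the $B_j$ are any polynomials in $L$. Their degrees are unknown. The lag distribution, or transfer function, is $H=B/A$ with $B=(B_1,\dots,B_d)$.

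**Assumptions:**

(i) *The errors are $v=v^*+v^g$ and $w=w^*+w^g$. The processes $\xi,v_1^*,\dots,v_d^*,w^*$ and $(v^g,w^g)$ are mutually independent, and the last pair is jointly Gaussian.*

(ii) *The vector process $\xi$ is non-constant, strictly stationary under $L$, and weakly mixing in the ergodic sense.*

(iii) *No $B_j$ is zero, $A$ has no zero in the closed unit disc, and $(y_s)$ is bounded in probability.*

The Gaussian pair permits correlation between the errors of different series. When it is absent, the errors are called *independent*. Nothing else is assumed about the errors; they need not be stationary or have a mean. Weak mixing holds for every strongly mixing stationary process and every stationary causal ARMA process with iid innovations. Constants are counted as Gaussian.

A *structure* consists of $A$, $B$ and the laws of the unobserved processes, subject to (i)–(iii). Two structures are *equivalent* if they give the same law to the process $(x,y)$. A parameter is *identified* if all structures equivalent to the true one share its value.

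The following notation is used.

- $\mathcal R$ is the ring of real polynomials in $L$ and $L^{-1}$, and $\mathcal R_m$ is the subring generated by $L^m$ and $L^{-m}$.
- For $f\in\mathcal R^d$, $\xi(f)=\sum_jf_j(L)\xi_{j,0}$. The variables $x(f)$ and $v(f)$, and $y(g)$ and $w(g)$ for $g\in\mathcal R_m$, are defined in the same way.
- $\varphi_\xi(f)=Ee^{i\xi(f)}$ is the characteristic functional of $\xi$, and $\psi=\log\varphi_\xi$. On every finite dimensional subspace, $\psi$ is continuous near the origin. Stationarity gives $\psi(Lf)=\psi(f)$.
- $\psi[a,b,c]=\partial_a\partial_b\partial_c\psi$ is the third derivative in the directions $a,b,c\in\mathcal R^d$. It is symmetric and trilinear.

Since no moments are assumed, derivatives are taken in the sense of distributions. An identity between derivatives means that it holds near the origin of every finite dimensional subspace containing the directions involved. It suffices to check sufficiently large subspaces. Indeed, by continuity of $\psi$, the identity passes to a smaller subspace on testing against a product function whose transverse factor tends to a point mass. Finitely many identities may therefore be combined linearly.

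## 3. EFFECT OF MEASUREMENT ERROR ON IDENTIFICATION

### Non-Gaussian Regressors

Consider two equivalent structures, the second being marked by a tilde. Put

$$P=\tilde AB,\qquad \tilde P=A\tilde B,\qquad D=P-\tilde P .$$

Then $H=\tilde H$ exactly when $D=0$. It will be shown that $\sum_jD_j(L)\xi_j$ is a Gaussian process.

Fix $g\in\mathcal R_m$. The variable $y(gA\tilde A)$ equals $\xi(gP)+w(g\tilde A)$ in the first structure and $\tilde\xi(g\tilde P)+\tilde w(gA)$ in the second. Equating the two log characteristic functions of $x(f)+t\,y(gA\tilde A)$ gives, for small $f$ and $t$,

$$
\psi(f+tgP)-\tilde\psi(f+tg\tilde P)=\sum_{j=1}^d\chi_j(f_j)+\beta(t)+Q(f,t). \tag{3.1}
$$

The continuous functions $\chi_j$ and $\beta$ come from the starred errors. The function $Q$ comes from the Gaussian pairs and is a polynomial of degree at most two.

Let $\Lambda=\tilde\psi-\psi$. For $a\in\mathcal R^d$, let $a^j$ be the vector that keeps the $j$th entry of $a$ and has zeros elsewhere. Taking $t=0$ in (3.1) shows that third derivatives of $\Lambda$ involving two different series vanish. Hence

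$$
\Lambda[a,b,c]=\sum_j\Lambda[a^j,b^j,c^j]. \tag{3.2}
$$

Next, apply $\partial_a$ in the variable $f$ to (3.1). This removes $\beta$. The right side becomes affine in $t$, with a slope that does not depend on $f$. The left side is a smooth function of $t$ with values in distributions. Its first derivative at $t=0$, followed by $\partial_c$, and its second derivative at $t=0$ give

$$
\psi[a,c,gP]=\tilde\psi[a,c,g\tilde P], \tag{3.3}
$$

$$
\psi[a,gP,gP]=\tilde\psi[a,g\tilde P,g\tilde P], \tag{3.4}
$$

for all $a,c\in\mathcal R^d$ and $g\in\mathcal R_m$.

Both $\psi$ and $\tilde\psi$ are invariant under $L$. Applying (3.3) to $L^{-r}a$ and $L^{-r}c$ and shifting shows that it also holds for $L^rg$. Since it is linear in $g$, **(3.3) holds for every $g\in\mathcal R$**, although $y$ is observed only on $m\mathbb Z$. Equivalently,

$$
\psi[a,c,gD]=\Lambda[a,c,g\tilde P],\qquad g\in\mathcal R. \tag{3.5}
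$$

Identity (3.4) is quadratic in $g$ and does not extend in this way. By (3.3) with $c=g\tilde P$, its right side equals $\psi[a,g\tilde P,gP]$. Thus $\psi[a,gP,gD]=0$, and (3.5) gives

$$
\Lambda[a,gP,g\tilde P]=0,\qquad g\in\mathcal R_m. \tag{3.6}
$$

For $k,g\in\mathcal R$, (3.5) also gives

$$\psi[a,kD,gD]=\Lambda[a,kP,g\tilde P]-\Lambda[a,k\tilde P,g\tilde P].$$

The left side and the last term are symmetric in $k$ and $g$. Therefore

$$
\Lambda[a,kP,g\tilde P]=\Lambda[a,gP,k\tilde P],\qquad k,g\in\mathcal R. \tag{3.7}
$$

Now let $k\in\mathcal R$ and $g\in\mathcal R_m$. Using (3.2), (3.7), (3.2) and (3.6) in turn,

$$
\Lambda[kP^j,g\tilde P,g\tilde P]=\Lambda[g\tilde P^j,kP,g\tilde P]=\Lambda[g\tilde P^j,gP,k\tilde P]=\Lambda[k\tilde P^j,gP,g\tilde P]=0 .
$$

Together with (3.5) and (3.6), this yields

$$
\psi[kP^j,gD,gD]=\Lambda[kP^j,gP,g\tilde P]-\Lambda[kP^j,g\tilde P,g\tilde P]=0 .
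$$

Hence $\psi[a,gD,gD]=0$ for all $a\in P_1\mathcal R\times\dots\times P_d\mathcal R$ and $g\in\mathcal R_m$. No $P_j$ is zero, so Lemma C of the Appendix shows that $\sum_jD_j(L)\xi_j$ is Gaussian. When $d=1$ and $D\neq0$, Lemma B then shows that $\xi$ itself is Gaussian. This proves the main result.

**Proposition (1):** *Let Assumptions (i)–(iii) hold.*

(i) *If two structures are equivalent, then $\sum_j(\tilde AB_j-A\tilde B_j)(L)\,\xi_j$ is a Gaussian process.*

(ii) *$H$ is identified if $\sum_jG_j(L)\xi_j$ is non-Gaussian for every non-zero $G\in\mathcal R^d$.*

(iii) *For one regressor, $H$ is identified whenever $\xi$ is not a Gaussian process.*

The quantities that Kaur et al. (2026) take as known can then be recovered. Suppose $d=1$, the errors are independent and variances are finite. Let $F$ be the spectral measure of $\xi$, which has no atoms by weak mixing. The covariances between $y$ and $x$ determine $HF$, and hence $F$. Subtraction gives all autocovariances of $v$, including $\sigma_v^2$.

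### Infinite Lag Distributions

Suppose that $d=1$, $A=1$ and $B=\sum_{k\ge0}b_kL^k\ne0$ with $\sum_k|b_k|<\infty$. Suppose also that all unobserved processes are stationary with finite variance. Replace $\mathcal R$ by the ring of absolutely summable two-sided filters, and $\mathcal R_m$ by the subring of those supported on $m\mathbb Z$.

All variables above remain defined, and the argument is unchanged up to the last sentence in the proof of Lemma C. It shows that $g_0D(L)\xi$ is Gaussian, where $g_0=\prod_{\omega^m=1}B(\omega L)$.

If $D\neq0$, then $g_0D$ is a non-zero power series with summable coefficients. It is therefore non-zero almost everywhere on the unit circle. If $F$ has a density, the span of the filters $L^rg_0D$ is dense in $L^2(F)$. The centred process $\xi$ is then a mean square limit of linear combinations of a Gaussian process, and so is Gaussian.

**Proposition (2):** *In this class of structures, $B$ is identified whenever $\xi$ is non-Gaussian and has a spectral density.*

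### Gaussian Regressor

Return to (2.2) with $d=1$, and admit only structures with independent errors. Suppose that an equivalent structure has $\tilde H\neq H$. By Proposition (1), applied in both orders, $\xi$ and $\tilde\xi$ are Gaussian. Their means can be moved into the errors, so both are taken to be centred.

A stationary Gaussian process is weakly mixing exactly when its spectral measure has no atoms (Cornfeld et al., 1982, Chapter 14). Thus the spectral measures $F$ and $\tilde F$ are non-zero and atomless.

Put $e=y-H(L)\xi$. This process is bounded in probability and satisfies $Ae=w$. It is therefore the limit in probability of the truncations of $A^{-1}w$, and is independent of $(\xi,v)$. With filters evaluated on the unit circle,

$$
Ee^{ix(f)+iy(g)}=\varphi_v(f)\,\varphi_e(g)\exp\Big\{-\tfrac12\int|f+gH|^2\,dF\Big\}. \tag{3.8}
$$

Near the origin, divide (3.8) by its values at $(f,0)$ and $(0,g)$, and compare the two structures. This gives $HF=\tilde H\tilde F$. As $\tilde H$ has finitely many zeros, $\tilde F=RF$ with $R=H/\tilde H$. Comparing the values at $(f,0)$ and $(0,g)$ now gives

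$$
\begin{aligned}
\varphi_{\tilde v}(f)&=\varphi_v(f)\exp\Big\{\tfrac12\int|f|^2(R-1)\,dF\Big\},\\
\varphi_{\tilde e}(g)&=\varphi_e(g)\exp\Big\{\tfrac12\int|gH|^2(R^{-1}-1)\,dF\Big\}.
\end{aligned} \tag{3.9}
$$

Conversely, suppose that $\xi$ is Gaussian, $RF$ is a finite positive measure, and the right sides of (3.9) are characteristic functionals. Take $\tilde\xi$ centred Gaussian with spectral measure $RF$, and take $\tilde v,\tilde e$ as in (3.9), all three independent. Put $\tilde w=\tilde A\tilde e$. This structure has the same function (3.8).

The condition becomes explicit for (2.1) with the Beta weights

$$
c(k;\theta)\propto(1-k/j^{max})^{\theta-1},\qquad\theta>1,\quad j^{max}\ge2,\quad m\ge2. \tag{3.10}
$$

Write $c_k=c(k;\theta)$, $c_{j^{max}}=0$ and $C(z)=\sum_kc_kz^k$. Then

$$(1-z)C(z)=c_0-\sum_{k=1}^{j^{max}}(c_{k-1}-c_k)z^k .$$

The differences are positive and sum to $c_0$, and $C(1)=1$. Hence $C$ has no zero in the closed unit disc (the Eneström–Kakeya argument), and $R$ has neither zeros nor poles there.

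Since $R$ is real on an infinite subset of the circle, $R(z)=R(1/z)$ identically. So $R$ has no zeros or poles at all, and is a positive constant $1/\lambda$. This use of the minimum phase property follows Anderson and Deistler (1984).

Because $m\ge2$, the first two non-zero coefficients of $H$ are $bc_0$ and $bc_1$. Their ratio determines $\theta$. Consequently $\tilde H=\lambda H$ means that $\tilde\theta=\theta$, $\tilde b=\lambda b$ and $\tilde A=A$.

Let $\kappa_v$ and $\kappa_e$ be the largest values of $\kappa\ge0$ for which

$$
\varphi_v(f)\exp\Big\{\tfrac\kappa2\int|f|^2dF\Big\}\qquad\text{and}\qquad\varphi_e(g)\exp\Big\{\tfrac\kappa2\int|gH|^2dF\Big\},
$$

respectively, are characteristic functionals. In each case the admissible $\kappa$ form a closed interval, since positive definiteness is preserved under products and pointwise limits. The interval is bounded, since $\varphi_v$ and $\varphi_e$ do not vanish near the origin and characteristic functionals are bounded by one. Thus (3.9) is feasible exactly when $\lambda^{-1}-1\le\kappa_v$ and $\lambda-1\le\kappa_e$.

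**Proposition (3):** *Let $d=1$, and consider structures with independent errors.*

(i) *Let $\tilde A,\tilde B$ satisfy Assumption (iii), with $\tilde H\ne H$. An equivalent structure with these polynomials exists if and only if $\xi$ is Gaussian, $RF$ is a finite positive measure, and the right sides of (3.9) are characteristic functionals.*

(ii) *In model (2.1) with weights (3.10), $\rho_1,\dots,\rho_p$ and $\theta$ are always identified. The coefficient $b$ is identified if $\xi$ is non-Gaussian. If $\xi$ is Gaussian, its identified set is*

$$\{\lambda b:\ (1+\kappa_v)^{-1}\le\lambda\le1+\kappa_e\}.$$

If $\xi$ is Gaussian and $v$ is an independent copy of it, part (i) applies with $\tilde H=H/2$. Hence **the lag distribution is identified whatever the errors if and only if the regressor is non-Gaussian**.

## 4. ESTIMATOR FOR THE ADL-MIDAS ME MODEL

Let $d=1$, and write $A_\gamma,B_\gamma$ for the polynomials at the parameter value $\gamma$. In (2.1), $\gamma=(\rho_1,\dots,\rho_p,b,\theta)'$. The true value is $\gamma_0$, and $A,B,H$ refer to it. The sample consists of the blocks $W_t=(y_{mt},x_{mt-m+1},\dots,x_{mt})$, $t=1,\dots,T$.

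**Assumptions (continued):**

(iv) *The regressor $\xi$ is non-Gaussian, and $v$ is stationary under $L$.*

(v) *$(W_t)$ is stationary and strongly mixing. For some $\delta>0$, $E|W_t|^{4+\delta}<\infty$ and $\sum_n\alpha(n)^{\delta/(4+\delta)}<\infty$.*

(vi) *$\gamma_0$ is interior to a compact Euclidean set $\Theta$. The polynomials $A_\gamma,B_\gamma$ have bounded degrees and continuously differentiable coefficients. The map $\gamma\mapsto B_\gamma/A_\gamma$ equals $H$ only at $\gamma_0$, and its derivative there is injective.*

The last requirement holds for (3.10) when $b\ne0$. The first two non-zero coefficients of $H$ determine $(b,\theta)$ smoothly, and then $A=B/H$.

### Consistent Estimator

For square integrable $U,V$ and a real random variable $S$, define

$$
\Gamma(U,V;S)=E[e^{iS}]\,E[UVe^{iS}]-E[Ue^{iS}]\,E[Ve^{iS}]-(E[e^{iS}])^2\operatorname{Cov}(U,V).
$$

This is bilinear in $(U,V)$. It vanishes if $U=0$, if $S=0$, or if $(U,V,S)$ is Gaussian. For a sum of two independent triples, expanding the products gives

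$$
\Gamma(U_1+U_2,V_1+V_2;S_1+S_2)=(Ee^{iS_2})^2\,\Gamma(U_1,V_1;S_1)+(Ee^{iS_1})^2\,\Gamma(U_2,V_2;S_2). \tag{4.1}
$$

Put $Y_s=A_\gamma(L)y_s$, $X_s=B_\gamma(L)x_s$ and $x_s(f)=f(L)x_s$. The estimator uses two families of functions, indexed by $f\in\mathcal R$ and $s$:

$$
h^{(1)}_{f,s}(\gamma)=\Gamma\big(y_0,\,Y_s-X_s;\,x_0(f)\big),\qquad s\in m\mathbb Z, \tag{4.2a}
$$

$$
h^{(2)}_{f,s}(\gamma)=\Gamma\big(Y_0,X_s;\,x_0(f)\big)-\Gamma\big(Y_0,X_{-s};\,x_{-s}(f)\big),\qquad s\in\mathbb Z. \tag{4.2b}
$$

The first family is a time series analogue of the second derivative conditions of Ben-Moshe (2021). The second expresses the high frequency symmetry behind (3.7).

Since variances are finite, $y=H(L)\xi+A^{-1}w^*+A^{-1}w^g$, where $w^g$ is taken to be centred. Apply (4.1) to the independent sources in Assumption (i). The source $v^*$ has $U=0$, the source $w^*$ has $S=0$, and the remaining pair is Gaussian. Thus only $\xi$ contributes. Write

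$$G_f[a,c]=\Gamma(\xi(a),\xi(c);\xi(f)),\qquad K=A_\gamma H,\qquad N=K-B_\gamma .$$

Stationarity gives $G_{Lf}[La,Lc]=G_f[a,c]$ and $\varphi_v(Lf)=\varphi_v(f)$. Hence

$$
h^{(1)}_{f,s}=\varphi_v(f)^2\,G_f[H,L^{-s}N],\qquad h^{(2)}_{f,s}=\varphi_v(f)^2\big\{G_f[L^{-s}K,N]-G_f[K,L^{-s}N]\big\}. \tag{4.3}
$$

Both vanish at $\gamma_0$, where $N=0$. The converse follows from the next claim.

**Claim.** *Let $K=\bar AH$ with $0\ne\bar A\in\mathcal R_m$, and let $N=D/A$ with $D\in\mathcal R$. If the expressions (4.3) vanish for all $f$ and $s$, then $D=0$.*

*Proof.* Suppose $\varphi_v(f)\neq0$. Applying the hypothesis to all shifts of $f$ and using bilinearity gives

$$G_f[g_1H,g_2N]=0\quad(g_1,g_2\in\mathcal R_m),\qquad G_f[kK,gN]=G_f[gK,kN]\quad(k,g\in\mathcal R).$$

Put $P=\bar AB\neq0$. Take $g_1=gA\bar A$ and $g_2=gA$ in the first identity, and replace $k,g$ by $kA,gA$ in the second. Near the origin,

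$$G_f[a,c]=-\varphi_\xi(f)^2\{\partial_a\partial_c\psi(f)-\partial_a\partial_c\psi(0)\}.$$

Dividing by $\varphi_\xi(f)^2$ and differentiating in $f$ therefore gives

$$\psi[a,gP,gD]=0\quad(g\in\mathcal R_m),\qquad\psi[a,kP,gD]=\psi[a,gP,kD]\quad(k,g\in\mathcal R).$$

Taking $a=gD$ in the second identity, we get $\psi[kP,gD,gD]=\psi[kD,gP,gD]=0$ for $g\in\mathcal R_m$. By Lemma C, $D(L)\xi$ is Gaussian. By Lemma B and Assumption (iv), $D=0$. ∎

With $\bar A=A_\gamma$ and $D=A_\gamma B-AB_\gamma$, the Claim shows that $\gamma_0$ is the only common zero of (4.2).

The Claim also gives the rank condition. Since $N=0$ at $\gamma_0$, a directional derivative of (4.3) there has the same form, with $K=B$ and $N=(\dot AB-A\dot B)/A$. If all these derivatives vanish, then $\dot AB=A\dot B$. By Assumption (vi), the direction is zero.

By continuity in $f$, both conclusions remain true when $f$ is restricted to rational coefficients. List the resulting countable family as $h_1,h_2,\dots$, each regarded as $\mathbb R^2$-valued. Let $n_l$ be the number of consecutive blocks spanned by the observations that can enter $h_l$. Choose weights $\mu_l>0$ with $\sum_l\mu_ln_l<\infty$, for example $\mu_l=2^{-l}/n_l$. Put $I_T=\{l\le T:n_l\le T/2\}$.

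For $l\in I_T$, form $\hat h_l$ by replacing each expectation with the average over all its translates by multiples of $m$ that lie in the sample. The estimator is

$$
\hat\gamma=\arg\min_{\gamma\in\Theta}\sum_{l\in I_T}\mu_l\,|\hat h_l(\gamma)|^2. \tag{4.4}
$$

Weighting infinitely many conditions is in the spirit of Carrasco and Florens (2000). It avoids any choice of the cumulant order, or of the lags, at which $\xi$ departs from normality.

### Large Sample Properties

By bilinearity, $h_l(\gamma)=Z_l\pi(\gamma)$ and $\hat h_l(\gamma)=\hat Z_l\pi(\gamma)$. The finite vector $\pi(\gamma)$ lists the coefficients of $A_\gamma$ and $B_\gamma$ and their pairwise products, and the matrices $Z_l,\hat Z_l$ do not depend on $\gamma$.

Set $\hat Z_l=0$ outside $I_T$, and use the Hilbert norm $\|Z\|^2=\sum_l\mu_l|Z_l|^2$. Let $Z^{(T)}$ be $Z$ with its entries outside $I_T$ set to zero. Lemma D shows that $\|\hat Z-Z\|\to0$ in probability and that $\sqrt T(\hat Z-Z^{(T)})$ has a centred Gaussian limit.

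The criterion (4.4) thus converges uniformly on $\Theta$ to $\|h(\gamma)\|^2$. This limit is continuous and vanishes only at $\gamma_0$, so $\hat\gamma$ is consistent.

Let $J_l=\partial h_l(\gamma_0)/\partial\gamma'$ and $M=\sum_l\mu_lJ_l'J_l$. By the rank condition, $M$ is non-singular. Every $h_l(\gamma_0)$ is zero, so

$$\sqrt T\,\hat h(\gamma_0)=\sqrt T(\hat Z-Z^{(T)})\pi(\gamma_0)$$

converges in distribution to a centred Gaussian sequence $(\mathbb G_l)$.

As $\pi$ is continuously differentiable, the derivative of $\hat h$ at $\hat\gamma$ is $J+o_p(1)$, and

$$\hat h(\hat\gamma)=\hat h(\gamma_0)+(J+o_p(1))(\hat\gamma-\gamma_0).$$

Substitution in the first order condition for (4.4) gives

$$
\sqrt T(\hat\gamma-\gamma_0)=-M^{-1}\sum_l\mu_lJ_l'\,\sqrt T\,\hat h_l(\gamma_0)+o_p(1).
$$

**Proposition (4):** *Let Assumptions (i)–(vi) hold.*

(i) *The estimator $\hat\gamma$ is consistent for $\gamma_0$.*

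(ii) *$\sqrt T(\hat\gamma-\gamma_0)\xrightarrow{d}N(0,\,M^{-1}\Omega M^{-1})$, where $\Omega=\operatorname{Var}\big(\sum_l\mu_lJ_l'\mathbb G_l\big)$.*

If the errors in (2.1) have mean zero, the intercept is estimated at the same rate by $A_{\hat\gamma}(1)\bar y-B_{\hat\gamma}(1)\bar x$.

## 5. ILLUSTRATIONS

**High frequency stationarity cannot be dropped.** Let $m=2$ and $A=1$. Let $(r_t)$, $(n_t)$ and $(\tilde n_t)$ be independent iid non-normal sequences, independent of $w$. Put

$$
(\xi_{2t},\xi_{2t-1})=(r_t+n_t,\ r_t-2n_t),\qquad(v_{2t},v_{2t-1})=(\tilde n_t,\,-3\tilde n_t),\qquad y_{2t}=r_t+w_{2t}.
$$

Then (2.2) holds with $B=\frac23+\frac13L$. The same data are produced by the latent block $(r_t+\tilde n_t,\ r_t-3\tilde n_t)$, the error block $(n_t,-2n_t)$ and $\tilde B=\frac34+\frac14L$. The blocks are iid, and by Cramér's theorem no non-zero linear combination of either latent process is normal. Of the Assumptions, only stationarity under a shift of one period fails.

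**The family (4.2b) cannot be dropped.** Let $m=2$, $A=B=1$, and let $\xi$ be iid. By (4.1), $G_f[1,L^k]=0$ for $k\neq0$. Hence (4.2a) vanishes at $A_\gamma=1$, $B_\gamma=1+\gamma L$ for every $\gamma$. Conditions of the static type therefore do not suffice.

**The design of Kaur et al. (2026).** There $\xi$ is AR(1) with coefficient $0.8$. If its innovations are non-normal, $(\rho_1,\rho_2,b,\theta)$ is identified under arbitrary errors. This remains true if the innovations and the errors are Cauchy.

Suppose instead that the innovations are $N(0,\tau^2)$, and that $v$ is normal white noise although the investigator does not know this. Then $\kappa_v$ is the smallest ratio of the two spectral densities, namely $0.04\,\sigma_v^2/\tau^2$. For $b=1$ and $\sigma_v^2=0.5\tau^2$, the lower end of the identified set is $1/1.02$. Persistence of the regressor can thus keep this bound close to the truth even when point identification fails.

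## 6. CONCLUSIONS

Prior knowledge of the measurement errors is not needed in a MIDAS regression with a non-Gaussian regressor. The lag distribution is identified under errors of any distribution and any serial dependence, and under moment and mixing conditions it can be estimated at the rate $\sqrt T$. For a Gaussian regressor and decreasing Beta weights, only the overall coefficient $b$ can be lost, and it lies in an explicit interval.

The errors are assumed throughout to be independent of the latent regressors. For several regressors the condition obtained is only sufficient, and all of them share one high frequency. The estimator is developed for one regressor and is not claimed to be efficient. Its finite sample behaviour has not been studied, and it should be expected to lose precision when the regressor is nearly Gaussian.

## Appendix

### Gaussian Directions

Three standard facts are used.

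- A characteristic function that agrees near zero with an entire function agrees with it everywhere (Lukacs, 1970, Chapter 7). In particular, a log characteristic function that is quadratic near zero belongs to a normal law.
- If a sum of two independent variables is normal, both are normal (Cramér's theorem; Lukacs, 1970, Chapter 8).
- For a weakly mixing process, there is a sequence $n_k\to\infty$ along which every finite block and its translate by $n_k$ become independent in the limit (Cornfeld et al., 1982, Chapter 1).

Local differentiation of log characteristic functions is a classical device (Kagan et al., 1973). The conclusion of Lemma A is a local form of the splitting of a normal component that appears in Ben-Moshe (2021).

**Lemma A.** *Let $X$ be a random vector in $\mathbb R^n$ with characteristic function $\varphi$, let $\psi=\log\varphi$ near the origin, and let $h\in\mathbb R^n$. If $\partial_h^2\psi$ is constant near the origin, then $\partial_h\psi$ is affine near the origin.*

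*Proof.* Let the constant be $-q$. Since $\psi$ is continuous, for small $f$ and $t$,

$$
\psi(f+th)=\psi(f)+t\lambda(f)-qt^2/2, \tag{A.1}
$$

where $\lambda=\partial_h\psi$ is continuous. Taking $f=0$ shows that $\eta=h'X$ is normal with variance $q$. If $q=0$, then $\eta$ and $\lambda$ are constant. Otherwise, translate $X$ and rescale $h$ so that $\eta$ is standard normal and $q=1$.

For fixed small $f$, the function $t\mapsto Ee^{if'X+it\eta}$ is entire. By (A.1), it equals $\varphi(f)e^{t\lambda(f)-t^2/2}$ for all $t$. Uniqueness of Fourier transforms gives

$$
m_f(z):=E[e^{if'X}\mid\eta=z]=\varphi(f)\exp\{\lambda(f)^2/2-i\lambda(f)z\}
$$

for almost every $z$. The left side is bounded, so $\lambda(f)$ is real. Hence $|m_f(z)|\ge|\varphi(f)|\ge0.9$ when $f$ is small enough.

For small $f_1,f_2$, the conditional Cauchy–Schwarz inequality gives

$$
|m_{f_1+f_2}-m_{f_1}m_{f_2}|\le(1-|m_{f_1}|^2)^{1/2}(1-|m_{f_2}|^2)^{1/2}\le0.19 .
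$$

This holds for almost every $z$, and so for all $z$ by continuity. If $\lambda(f_1+f_2)\neq\lambda(f_1)+\lambda(f_2)$, then for some $z$ the two terms on the left point in opposite directions. Their distance is then at least $0.9+0.81$, a contradiction. Thus $\lambda$ is additive and continuous near the origin, and therefore linear. ∎

**Lemma B.** *Let $\zeta$ be a scalar stationary weakly mixing process, and let $0\ne G\in\mathcal R$. If $G(L)\zeta$ is Gaussian, so is $\zeta$.*

*Proof.* Call a complex process Gaussian if its real and imaginary parts are jointly Gaussian. Finite filters preserve weak mixing. After factoring $G$ over $\mathbb C$, it suffices to treat a complex $\zeta$ and $G=1-zL$ with $z\neq0$. In that case $\zeta-z^nL^n\zeta$ is Gaussian for every $n\in\mathbb Z$.

If $|z|\neq1$, let $n$ tend to $+\infty$ or $-\infty$ so that $z^n\to0$. By stationarity, $z^nL^n\zeta_s\to0$ in probability. A limit of Gaussian vectors is Gaussian, so $\zeta$ is Gaussian.

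If $|z|=1$, take a subsequence of $(n_k)$ along which $z^{n_k}\to z_*$. Every finite block of $\zeta-z^{n_k}L^{n_k}\zeta$ converges in law to the corresponding block of $\zeta-z_*\zeta^\circ$, where $\zeta^\circ$ is an independent copy of $\zeta$. This limit is Gaussian. By Cramér's theorem, every real linear functional of a block of $\zeta$ is normal. ∎

**Lemma C.** *Let $\xi$ satisfy Assumption (ii). Let $P,D\in\mathcal R^d$ with no $P_j$ zero, and put $\mathcal M=P_1\mathcal R\times\dots\times P_d\mathcal R$. If $\psi[a,gD,gD]=0$ for all $a\in\mathcal M$ and $g\in\mathcal R_m$, then $\sum_jD_j(L)\xi_j$ is Gaussian.*

*Proof.* Put $g_0=\prod_{\omega^m=1}\prod_jP_j(\omega L)$. It is non-zero and has real coefficients. It is unchanged when $L$ is multiplied by an $m$th root of unity, so $g_0\in\mathcal R_m$. It is divisible by every $P_j$, so $h=g_0D\in\mathcal M$.

Both $\mathcal M$ and $\psi$ are invariant under $L$. Hence $\psi[a,L^rh,L^rh]=0$ for all $a\in\mathcal M$ and $r\in\mathbb Z$.

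Let $\mathcal V\subset\mathcal M$ be the span of finitely many of the $L^rh$. For each of them, $\partial^2_{L^rh}\psi$ has zero gradient near the origin of $\mathcal V$, and so is constant there. By Lemma A, $\partial_{L^rh}\psi$ is affine. These directions span $\mathcal V$, so $\psi$ is quadratic near the origin of $\mathcal V$. Thus $\xi(f)$ is normal for every $f\in\mathcal V$, which means that $g_0(L)\sum_jD_j(L)\xi_j$ is a Gaussian process. Lemma B removes the factor $g_0$. ∎

### Probability Limits

**Lemma D.** *Under Assumption (v), $\sqrt T(\hat Z-Z^{(T)})$ converges in distribution, in the norm $\|\cdot\|$, to a centred Gaussian element, and $\|\hat Z-Z\|\to0$ in probability.*

*Proof.* Each entry of $Z_l$ is a polynomial of degree at most four in the real and imaginary parts of a fixed number of expectations. These have the forms $Ee^{iS}$, $EUe^{iS}$, $EUVe^{iS}$, $EU$ and $EUV$, where $U$ and $V$ are single observations. The polynomials come from a finite list, and the variables inside the expectations are bounded in $L^{2+\delta/2}$ uniformly in $l$. In particular, $\sup_l|Z_l|<\infty$, so $\|Z^{(T)}-Z\|\to0$.

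Let $\Delta_l$ collect the errors of the corresponding sample means. For $l\in I_T$, each mean has at least $T/2$ terms, and each term depends on at most $n_l$ consecutive blocks. By the inequality of Davydov (1968), the covariance of two terms $k>n_l$ blocks apart is at most $C\alpha(k-n_l)^{\delta/(4+\delta)}$. Therefore

$$E|\Delta_l|^2\le Cn_l/T .$$

Every sample mean is bounded by $CS_T$, where $S_T=1+T^{-1}\sum_t|W_t|^2=O_p(1)$. Hence $|\hat Z_l-Z_l|\le CS_T^3|\Delta_l|$, and for every $l_0$,

$$
T\sum_{l\in I_T,\ l>l_0}\mu_l|\hat Z_l-Z_l|^2\le CS_T^6\;T\sum_{l\in I_T,\ l>l_0}\mu_l|\Delta_l|^2 .
$$

The factor following $S_T^6$ has expectation at most $C\sum_{l>l_0}\mu_ln_l$. The tail is thus small in probability as $l_0\to\infty$, uniformly in $T$.

The central limit theorem of Ibragimov (1962) holds for a stationary sequence with a finite moment of order $2+\delta'$ and $\sum_n\alpha(n)^{\delta'/(2+\delta')}<\infty$. With $\delta'=\delta/2$, this theorem and the delta method give joint asymptotic normality of the first $l_0$ coordinates. The limiting variance of coordinate $l$ is at most $Cn_l$, so the limiting Gaussian sequence has finite norm. Theorem 3.2 of Billingsley (1999) combines the finite dimensional limits with the tail bound and proves the first assertion. The second follows from the first and $\|Z^{(T)}-Z\|\to0$. ∎
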